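\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[scale=0.72,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bG}{\mathbf G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Phib}{\overline{\Phi}}

\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[A Slepian inequality for the variance]{A Slepian inequality for the variance of Gaussian maxima under nonpositive correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N\geq 3$ jointly Gaussian standard random variables. Raising their correlations makes their maximum smaller, by Slepian's inequality. A conjecture of Huang would imply that it also makes the variance of the maximum larger, provided that the correlations are nonnegative. We show that this fails for every $N\geq3$, and that it becomes true when the sign is reversed. The variance of the maximum is strictly increasing in the correlation of two coordinates as long as both are nonpositively correlated with each other and with the remaining coordinates. The correlations among the remaining coordinates are arbitrary. Under the same condition, the moment generating function of the centered maximum is nondecreasing in that correlation at every positive argument. In particular, among nonpositively correlated standard Gaussians, the independent ones have the largest variance of the maximum. The bound zero is optimal: no positive upper bound on the correlations gives such a comparison in all dimensions.
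\end{abstract}

\maketitle

\section{Introduction}

This paper compares the fluctuations of the maxima of two Gaussian vectors $X\sim Normal(0_N,\Sigma^X)$ and $Y\sim Normal(0_N,\Sigma^Y)$. The covariance matrices may be singular.

\begin{assump}\label{assump}
$N\geq 3$, and all diagonal entries of $\Sigma^X$ and $\Sigma^Y$ are equal to $1$.
\end{assump}

We write $M_N(x)=\max_{i\le N}x_i$ and $\bG\sim Normal(0_N,id_N)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\Phib=1-\Phi$. The sizes of the two maxima are compared by a classical theorem.

\begin{theorem}[\cite{Slepian}]\label{thm:slepian}
If two centered Gaussian vectors have the same variances and $\sigma^X_{i,j}\le\sigma^Y_{i,j}$ for all $i,j$, then $P(M_N(X)\le t)\le P(M_N(Y)\le t)$ for all $t$.
\end{theorem}

Huang \cite{Huang} asked when
\begin{equation}\label{eq:var}
\Var(M_N(Y))\geq \Var(M_N(X)),
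\end{equation}
and proved \eqref{eq:var} in the case where $X=\bG$ and $Y$ has a single, positively correlated, pair of dependent coordinates. Conjecture 1 of \cite{Huang} would give \eqref{eq:var} whenever $0\le\sigma^X_{i,j}\le\sigma^Y_{i,j}$. We ask what happens if the correlations are bounded from above instead of from below.

\begin{problem}\label{problem}
Under Assumption \ref{assump}, for which numbers $\bar\rho$ do the inequalities $\sigma^X_{i,j}\le\sigma^Y_{i,j}\le\bar\rho$, $i\ne j$, imply \eqref{eq:var} in every dimension?
\end{problem}

The answer turns out to be $\bar\rho\le0$. To see what has to be proved, we interpolate as in \cite{Slepian,Huang}. Let $Z$ be a centered Gaussian vector whose covariance matrix $(\sigma_{i,j})$ is positive definite with unit diagonal. For $i\neq j$, put
\begin{equation}\label{eq:qm}
\begin{split}
q_{i,j}(t)&=\frac{1}{2\pi\sqrt{1-\sigma_{i,j}^2}}\exp\Big(-\frac{t^2}{1+\sigma_{i,j}}\Big),\\
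m_{i,j}(t)&=P\big(Z_k\le t\text{ for all }k\ne i,j\;\big|\;Z_i=Z_j=t\big).
\end{split}
\end{equation}
Here $q_{i,j}(t)$ is the density of $(Z_i,Z_j)$ at $(t,t)$. Let $w_{i,j}=\int q_{i,j}m_{i,j}\,dt$, and let $\tau_{i,j}$ be a random variable with density $q_{i,j}m_{i,j}/w_{i,j}$. We call $\tau_{i,j}$ the \emph{height of the tie}: it is the value of the maximum, given that $Z_i$ and $Z_j$ both attain it.

Suppose for the moment that $\Sigma^X$ and $\Sigma^Y$ are positive definite. Let $Z(\theta)$ have covariance $(1-\theta)\Sigma^X+\theta\Sigma^Y$, and set $M_\theta=M_N(Z(\theta))$ and $c_\theta=EM_\theta$. Plackett's identity \cite{Plackett} (see also \cite[eq.~(3)]{CCK}) states that
\begin{equation}\label{eq:plackett}
\frac{d}{d\theta}P(M_\theta\le t)=\sum_{i<j}\big(\sigma^Y_{i,j}-\sigma^X_{i,j}\big)\,q_{i,j}(t)\,m_{i,j}(t),
\end{equation}
where $q_{i,j}$ and $m_{i,j}$ refer to $Z(\theta)$. The right side is $O(e^{-t^2/2})$ uniformly in $\theta$. Let $\psi$ be a $C^1$ function whose derivative grows at most linearly. Integrating \eqref{eq:plackett} against $-\psi'(t-y)$ gives, for fixed $y$,
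\[
\frac{\partial}{\partial\theta}E\psi(M_\theta-y)=-\sum_{i<j}\big(\sigma^Y_{i,j}-\sigma^X_{i,j}\big)\,w_{i,j}\,E\psi'(\tau_{i,j}-y).
\]
The choice $\psi(x)=x$, followed by the chain rule, yields
\begin{align}
\frac{d}{d\theta}c_\theta&=-\sum_{i<j}\big(\sigma^Y_{i,j}-\sigma^X_{i,j}\big)\,w_{i,j},\label{eq:mean}\\
\frac{d}{d\theta}E\psi(M_\theta-c_\theta)&=\sum_{i<j}\big(\sigma^Y_{i,j}-\sigma^X_{i,j}\big)\,w_{i,j}
\Big\{E\psi'(M_\theta-c_\theta)-E\psi'(\tau_{i,j}-c_\theta)\Big\}.\label{eq:psi}
\end{align}
In particular,
\begin{equation}\label{eq:dvar}
\frac{d}{d\theta}\Var(M_\theta)=2\sum_{i<j}\big(\sigma^Y_{i,j}-\sigma^X_{i,j}\big)\,w_{i,j}\,\big(EM_\theta-E\tau_{i,j}\big).
\end{equation}
So the question is whether a tied maximum is lower, on average, than an ordinary one. We will show that it is under the following condition.

\begin{condition}\label{cond}
$\sigma^X_{i,j}\le\sigma^Y_{i,j}$ for all $i,j$. Whenever $\sigma^X_{i,j}<\sigma^Y_{i,j}$, all off-diagonal entries in rows $i$ and $j$ of $\Sigma^Y$ are nonpositive.
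\end{condition}

Condition \ref{cond} holds if $\sigma^X_{i,j}\le\sigma^Y_{i,j}\le0$ for all $i\ne j$. It also allows any number of further coordinates with arbitrary correlations among themselves, provided that their rows are the same in $\Sigma^X$ and $\Sigma^Y$.

Before stating the results, we recall the related work. Chatterjee \cite[Proposition 4.2]{Chatterjee} and Tanguy \cite{Tanguy} used hypercontractivity to bound the fluctuations of the maximum from above when correlations are small. Ding, Eldan and Zhai \cite{DEZ} bounded the variance from below in terms of the mean. These bounds involve unspecified constants and do not order the variances of two given vectors. Chernozhukov, Chetverikov and Kato \cite{CCK} bounded the distance between the laws of $M_N(X)$ and $M_N(Y)$, which does not decide the sign in \eqref{eq:var} either. Recently, Mulgund \cite{MulgundWeak,MulgundFull} proved that the regular simplex has the stochastically largest maximum among all correlation matrices. The products $q_{i,j}m_{i,j}$ are the pair weights of \cite{MulgundFull}. Like Theorem \ref{thm:slepian}, that result concerns the uncentered maximum. The closest result to ours is the case of \eqref{eq:var} proved in \cite{Huang}. It concerns one positive correlation, so it is complemented by our theorem and not contained in it.

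Our first result compares the height of a tie with the maximum.

\begin{theorem}\label{thm:tie}
Let $N\geq3$, and let $Z$ be a centered Gaussian vector whose covariance matrix is positive definite with unit diagonal. Suppose that $i\ne j$ and that all off-diagonal entries in rows $i$ and $j$ are nonpositive. Then
\begin{equation}\label{eq:icx}
E\chi(\tau_{i,j})\le E\chi(M_N(Z))
\end{equation}
for every nondecreasing convex function $\chi$, and
\begin{equation}\label{eq:gap}
EM_N(Z)-E\tau_{i,j}\geq\frac{1}{12000\,EM_N(Z)}.
\end{equation}
\end{theorem}

It leads to the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{assump} and Condition \ref{cond},
\begin{equation}\label{eq:main1}
\Var(M_N(Y))-\Var(M_N(X))\;\geq\;\frac{1}{6000}\cdot\frac{EM_N(X)-EM_N(Y)}{EM_N(X)}\;\geq\;0,
\end{equation}
and the two variances are equal only if $\Sigma^X=\Sigma^Y$. Moreover,
\begin{equation}\label{eq:main2}
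E\psi\big(M_N(Y)-EM_N(Y)\big)\geq E\psi\big(M_N(X)-EM_N(X)\big)
\end{equation}
for every $\psi\in C^1(\bbR)$ such that $\psi'$ is nondecreasing and convex.
\end{theorem}

Admissible functions in \eqref{eq:main2} include $x^2$, $\max(x,0)^p$ with $p\ge2$, and $e^{\lambda x}$ with $\lambda\geq0$. Theorem \ref{thm:slepian} gives $Ee^{\lambda M_N(Y)}\le Ee^{\lambda M_N(X)}$ for $\lambda\ge0$. Thus, under Condition \ref{cond}, centering reverses this inequality. Taking $Y=\bG$, we obtain the following.

\begin{corollary}\label{cor}
Let $N\geq3$, and let $X$ be a centered Gaussian vector with unit variances and nonpositive correlations. Then
\[
\Var(M_N(X))\le\Var(M_N(\bG)),
\]
with equality only for independent coordinates. For all $\lambda\geq0$,
\[
Ee^{\lambda(M_N(X)-EM_N(X))}\le Ee^{\lambda(M_N(\bG)-EM_N(\bG))}.
\]
\end{corollary}

\begin{remark}
The constant in \eqref{eq:main1} is not optimized, but it cannot exceed $2$ in any dimension. Let $X$ be the regular simplex vector, $\sigma^X_{i,j}=-1/(N-1)$, and let $Y=\bG$. Then $M_N(Y)$ has the law of $\sqrt{1-1/N}\,M_N(X)$ plus an independent $Normal(0,1/N)$ variable. Hence the difference of the variances is at most $1/N$, while the relative difference of the means is at least $1/(2N)$.
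\end{remark}

The hypotheses of Theorem \ref{thm:main} are needed.

\begin{theorem}\label{thm:sharp}
In each of the following statements, $X$ and $Y$ satisfy Assumption \ref{assump} and $\sigma^X_{i,j}\le\sigma^Y_{i,j}$ for all $i,j$.
\begin{enumerate}
\item[(a)] For every $N\geq3$, there are $X,Y$ with nonnegative correlations for which \eqref{eq:var} fails.
\item[(b)] For every $\bar\rho\in(0,1]$, there is a sequence of pairs $X,Y$ with all correlations in $[0,\bar\rho]$ such that $\Var(M_N(X))\to\bar\rho/2$ and $\Var(M_N(Y))\to0$.
\item[(c)] Suppose that only $\sigma_{1,2}$ is changed. Then \eqref{eq:var} can fail when $\sigma_{1,2}$ is the only positive correlation in rows $1$ and $2$. It can also fail when all correlations in row $1$ are nonpositive and row $2$ contains positive ones.
\item[(d)] Under Condition \ref{cond}, \eqref{eq:main2} can fail for $\psi(x)=e^{\lambda x}$ with $\lambda<0$.
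\end{enumerate}
\end{theorem}

Part (a) disproves the conjecture of \cite{Huang}. Theorem \ref{thm:main} and part (b) solve Problem \ref{problem}. We leave the following statement open.

\begin{conjecture}
Among all centered Gaussian vectors in $\bbR^N$ with unit variances, the regular simplex vector minimizes the variance of the maximum.
\end{conjecture}

Theorem \ref{thm:tie} is proved in Section 2. One step there uses the values of two explicit functions at finitely many points, and these are listed in Table \ref{table}. Section 3 contains the proofs of Theorems \ref{thm:main} and \ref{thm:sharp}, and Section 4 gives some examples.

\section{Inequalities for the height of a tie}

We place a truncated normal variable between $\tau_{i,j}$ and $M_N(Z)$. This removes both the dimension and the covariance matrix from the problem. Put
\[
h(t)=\frac{\varphi(t)}{\Phib(t)},\qquad \eta(t)=\frac{\varphi(t)}{\Phi(t)}=h(-t).
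\]
Then $h'=h(h-t)$ and $\eta'=-\eta(t+\eta)$. We use the inequalities of Sampford \cite{Sampford},
\begin{equation}\label{eq:sampford}
0<h'<1\quad\text{and}\quad h''>0\qquad\text{on }\bbR .
\end{equation}
Let $T_s$ be a standard normal variable conditioned to exceed $s$. Its mean is $h(s)$. Its distribution function $F_s$ vanishes on $(-\infty,s]$ and equals $1-\Phib(t)/\Phib(s)$ for $t>s$. Since $h$ is an increasing bijection from $\bbR$ onto $(0,\infty)$, every positive number is the mean of exactly one $T_s$.

The first lemma rests on the monotonicity of the ratio between the density of a Gaussian maximum and $\varphi$, which we take from \cite[Section 5]{CCK}. The short argument is included.

\begin{lemma}\label{lem:cross}
Let $N\ge2$, and let $Z$ be centered Gaussian with a positive definite covariance matrix and unit variances. Let $F$ be the distribution function of $M=M_N(Z)$, and define $s$ by $h(s)=EM$. Then
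\begin{equation}\label{eq:cross}
\int_\bbR k(t)\big(F(t)-F_s(t)\big)\,dt\geq0
\end{equation}
for every nonincreasing $k$ for which the integral exists. In particular, $E(M\vee a)\geq E(T_s\vee a)$ for all $a\in\bbR$.
\end{lemma}

\begin{proof}
Splitting according to the coordinate that attains the maximum, we see that $M$ has density $\varphi W$, where
\[
W(t)=\sum_{k=1}^N P\big(Z_l-\sigma_{k,l}Z_k\le(1-\sigma_{k,l})t\text{ for all }l\neq k\big).
\]
The function $W$ is nondecreasing. So is $(1-F(t))/\Phib(t)$, which is the Gaussian average of $W$ over $(t,\infty)$. We have $F-F_s=F>0$ on $(-\infty,s]$, and
\[
F(t)-F_s(t)=\Phib(t)\left(\frac1{\Phib(s)}-\frac{1-F(t)}{\Phib(t)}\right),\qquad t>s.
\]
Also $\int(F-F_s)\,dt=ET_s-EM=0$. Hence there is $t_0$ such that $F-F_s$ is nonnegative to the left of $t_0$ and nonpositive to the right. The integral in \eqref{eq:cross} equals $\int(k-k(t_0))(F-F_s)\,dt$, whose integrand is nonnegative. The last assertion is the case $k=-1_{[a,\infty)}$.
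\end{proof}

The second lemma is an inequality in one dimension.

\begin{lemma}\label{lem:one}
Let $0\le s\le a$ and $b=b(a)=E(T_s\vee a)$. Put
\[
A(a)=\int_s^b(b-t\vee a)\,\eta(t)^2F_s(t)\,dt,\qquad B(a)=\int_b^\infty(t-b)\,\varphi(t)^2\,dt.
\]
Then $A(s)\geq1.01\,B(s)$, and $A(a)\geq B(a)$ for all $a\geq s$.
\end{lemma}

We first deduce Theorem \ref{thm:tie} from the two lemmas.

\begin{proof}[Proof of Theorem \ref{thm:tie}]
We drop the indices from $q_{i,j}$, $m_{i,j}$, $w_{i,j}$ and $\tau_{i,j}$, and write $\rho=\sigma_{i,j}\le0$. Let $M$, $F$ and $s$ be as in Lemma \ref{lem:cross}, and let $c=EM=h(s)$.

The range of three numbers is half the sum of their mutual distances. By symmetry, any three jointly Gaussian standard variables therefore satisfy
\begin{equation}\label{eq:three}
E\max(Z_i,Z_j,Z_k)=\frac{\sqrt{1-\sigma_{i,j}}+\sqrt{1-\sigma_{i,k}}+\sqrt{1-\sigma_{j,k}}}{2\sqrt\pi}.
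\end{equation}
For any third index $k$, all three correlations are nonpositive. Thus $c\geq3/(2\sqrt\pi)>\sqrt{2/\pi}=h(0)$, and $s>0$.

For $k\ne i,j$, write
\[
Z_k=\frac{\sigma_{i,k}-\rho\sigma_{j,k}}{1-\rho^2}\,Z_i+\frac{\sigma_{j,k}-\rho\sigma_{i,k}}{1-\rho^2}\,Z_j+Z_k',
\]
where the vector $(Z'_k)$ is independent of $(Z_i,Z_j)$. Both coefficients are nonpositive. Hence the probability that $Z_k\le t$ for all $k\ne i,j$, given $Z_i=x$ and $Z_j=y$, is nondecreasing in $x$ and $y$. It is at most $m(t)$ when $x,y\le t$. With $H(t)=P(Z_i\le t,Z_j\le t)$, this gives
\begin{equation}\label{eq:m}
\frac{F(t)}{H(t)}\le m(t)\le1.
\end{equation}

We need three properties of the pair $(Z_i,Z_j)$. First, $q/H$ is nonincreasing on $\bbR$, because
\[
\frac{H(t)}{q(t)}=\int_0^\infty\!\!\int_0^\infty\exp\left(\frac{t(x+y)}{1+\rho}-\frac{x^2-2\rho xy+y^2}{2(1-\rho^2)}\right)dx\,dy.
\]
Second, $H\le\Phi^2$ by Theorem \ref{thm:slepian}. Third, $q/\varphi^2$ is nonincreasing on $[0,\infty)$, because $1/(1+\rho)\geq1$.

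Fix $a\geq s$ and let $b=E(T_s\vee a)>a$. We have $w\,\big(b-E(\tau\vee a)\big)=I_--I_+$, where
\[
I_-=\int_{-\infty}^b(b-t\vee a)\,qm\,dt,\qquad I_+=\int_b^\infty(t-b)\,qm\,dt.
\]
Use \eqref{eq:m}, and then Lemma \ref{lem:cross} with the nonincreasing function $k=\max(b-t\vee a,0)\,q/H$. Together with the second and third properties, this gives
\begin{equation}\label{eq:Iminus}
I_-\geq\int_{-\infty}^b(b-t\vee a)\frac qH\,F\,dt\geq\int_s^b(b-t\vee a)\frac qH\,F_s\,dt\geq\frac{q(b)}{\varphi(b)^2}\,A(a).
\end{equation}
On the other side, $m\le1$ and the third property give
\begin{equation}\label{eq:Iplus}
I_+\le\frac{q(b)}{\varphi(b)^2}\,B(a).
\end{equation}
By Lemmas \ref{lem:one} and \ref{lem:cross},
\[
E(\tau\vee a)\le E(T_s\vee a)\le E(M\vee a)
\]
for $a\geq s$. The same holds for $a<s$, since then $E(\tau\vee a)\le E(\tau\vee s)\le c=E(T_s\vee a)$. Every nondecreasing convex function that is bounded below is a constant plus a positive mixture of the functions $\max(x-a,0)$. A general $\chi$ is the decreasing limit of $\chi\vee(-n)$. This proves \eqref{eq:icx}.

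For \eqref{eq:gap}, take $a=s$, so that $b=c$. By Lemma \ref{lem:one}, \eqref{eq:Iminus} and \eqref{eq:Iplus}, we have $I_-\geq1.01\,I_+$. Hence
\begin{equation}\label{eq:gap2}
c-E\tau\geq\frac{I_--I_+}{w}\geq\frac{I_-}{101\,w}.
\end{equation}
Put $\delta=(c-s)/4$. By \eqref{eq:sampford}, $4c\delta=h'(s)\geq h'(0)=2/\pi$. Since $h\geq c$ on $[s,\infty)$,
\begin{equation}\label{eq:Fs}
F_s(t)\geq1-e^{-c(t-s)},\qquad t\geq s.
\end{equation}
In particular $F_s(c-2\delta)\geq1-e^{-1/\pi}>1/4$. Restrict the second integral in \eqref{eq:Iminus} to $[c-2\delta,c-\delta]$. As $H\le 1$ and $q$ decreases on $[0,\infty)$, we get $I_-\geq\delta^2q(c-\delta)/4$. Also $\int_c^\infty q\,dt\le q(c)/(2c)\le\pi\delta\,q(c)$. Therefore
\[
w\le\int_{-\infty}^{c-\delta}qm\,dt+\int_{c-\delta}^\infty q\,dt
\le\frac{I_-}\delta+(1+\pi)\,\delta\,q(c-\delta)\le\frac{(5+4\pi)I_-}{\delta}\le111\,c\,I_-.
\]
Now \eqref{eq:gap} follows from \eqref{eq:gap2}.
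\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
We begin with $a=s$. Put
\[
c=h(s),\qquad L=c-s,\qquad u=cL=h'(s).
\]
By \eqref{eq:sampford}, $c$ and $u$ increase with $s$, while $L$ is positive and decreases. The substitution $t=c-Ly$ and \eqref{eq:Fs} give
\[
A(s)\geq L^2\int_0^1\omega(y)\,\eta(c-Ly)^2\,dy,\qquad\omega(y)=y\big(1-e^{-u(1-y)}\big).
\]
The weight $\omega$ is $y(1-y)$ times an increasing function of $y$, so its barycenter is at least $1/2$. The function $y\mapsto\eta(c-Ly)^2=h(Ly-c)^2$ is convex and increasing. By Jensen's inequality,
\[
A(s)\geq L^2\,\eta(c-L/2)^2\int_0^1\omega(y)\,dy=\frac{\varphi(c)^2}{c^2}\cdot\frac{U(s)}{\Phi\big(\frac{c+s}2\big)^2},
\]
where
\begin{equation}\label{eq:U}
U(s)=\Big(1-u+\frac{u^2}2-e^{-u}\Big)\,e^{u-L^2/4}.
\end{equation}
The substitution $t=c+y/c$ gives $B(s)=c^{-2}\varphi(c)^2\int_0^\infty ye^{-2y-y^2/c^2}dy$. Thus $A(s)/B(s)\geq U(s)/V(s)$, where
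\begin{equation}\label{eq:V}
V(s)=\Phi\Big(\frac{c+s}2\Big)^2\int_0^\infty ye^{-2y-y^2/c^2}\,dy
=\Phi\Big(\frac{c+s}2\Big)^2\,\frac{c^2}2\left(1-\frac{\sqrt2\,c}{h(\sqrt2\,c)}\right).
\end{equation}
Both factors in \eqref{eq:U} are positive and increase with $s$. The first expression in \eqref{eq:V} shows that $V$ increases to $V(\infty)=1/4$. So it is enough to cover $[0,\infty)$ by intervals $[s_-,s_+)$ with $U(s_-)\geq1.01\,V(s_+)$. Table \ref{table}, obtained by evaluating \eqref{eq:U} and \eqref{eq:V}, gives such a cover. This proves the first assertion.

\begin{table}[ht]
\centering
\begin{tabular}{cccc@{\qquad}|@{\qquad}cccc}
$s_-$&$s_+$&$U(s_-)\geq$&$V(s_+)\leq$&$s_-$&$s_+$&$U(s_-)\geq$&$V(s_+)\leq$\\ \hline
0    &0.20&0.0594&0.0579&1.10&1.25&0.1557&0.1535\\
0.20&0.35&0.0761&0.0712&1.25&1.40&0.1680&0.1645\\
0.35&0.50&0.0893&0.0852&1.40&1.60&0.1797&0.1773\\
0.50&0.65&0.1028&0.0997&1.60&1.80&0.1943&0.1880\\
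0.65&0.80&0.1163&0.1141&1.80&2.10&0.2079&0.2004\\
0.80&0.95&0.1298&0.1281&2.10&3.00&0.2260&0.2212\\
0.95&1.10&0.1430&0.1413&3.00&$\infty$&0.2673&0.2500
\end{tabular}
\medskip
\caption{Bounds for the increasing functions $U$ and $V$.}\label{table}
\end{table}

For the second assertion, fix $s$ and let $D=A-B$. We know that $D(s)>0$, and $D(a)\geq-B(a)\to0$ as $a\to\infty$. It suffices to show that $D$ is first nondecreasing and then nonincreasing. Since $b'(a)=F_s(a)$, differentiation gives
\begin{equation}\label{eq:Dprime}
D'(a)=F_s(a)\big[J(b(a))-K(a)\big],\qquad a>s,
\end{equation}
where
\[
J(x)=\int_s^x\eta^2F_s\,dt+\int_x^\infty\varphi^2\,dt,\qquad K(a)=\frac1{F_s(a)}\int_s^a\eta^2F_s\,dt.
\]
Because $s\geq0$, we have $F_s\le1-2\Phib\le\Phi^2$ on $[s,\infty)$. Hence $J$ is nonincreasing.

On $(s,\infty)$, put $v=F_s'/F_s$ and $r=\eta^2/v$. Then $v'=-tv-v^2$, and
\[
(\log r)'=v-t-2\eta,\qquad(\log r)''=-tv-v^2-1+2\eta(t+\eta).
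\]
At a zero of $(\log r)'$ we have $v^2=(t+2\eta)^2\geq2\eta(t+\eta)$, so $(\log r)''<0$ there. Moreover, $(\log r)'$ is positive near $s$ and negative for large $t$. Thus $r$ increases up to a point $a_0$ and decreases after it. Next, $F_s(a)K(a)=\int_s^a rF_s'\,dt$, so that
\[
K'=v\,(r-K),\qquad F_s(a)\big(r(a)-K(a)\big)=\int_s^aF_s\,r'\,dt.
\]
The last integral increases up to $a_0$ and then decreases. Hence there is $a_1\in[a_0,\infty]$ such that $K$ is nondecreasing on $(s,a_1)$ and $K\geq r$ on $[a_1,\infty)$. The bracket in \eqref{eq:Dprime} is therefore nonincreasing on $(s,a_1)$. It remains to show that it is nonpositive on $[a_1,\infty)$.

Let $a\geq a_1$. We have
\[
J(b(a))\le J(a)=F_s(a)K(a)+\int_a^\infty\varphi^2\,dt .
\]
Since $K(a)\geq r(a)$, it is enough to prove
\begin{equation}\label{eq:last}
\int_a^\infty\varphi^2\,dt\le\frac{\varphi(a)^2}{h(a)+a}\le\big(1-F_s(a)\big)\,r(a).
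\end{equation}
For $t\geq0$ we have $t(h-t)\le h(h-t)<1$, and so
\[
-\frac d{dt}\,\frac{\varphi^2}{h+t}=\varphi^2\left(1+\frac{1-t(h-t)}{(h+t)^2}\right)\geq\varphi^2.
\]
Integration gives the first inequality in \eqref{eq:last}. For the second, $F_s'=h(1-F_s)$ implies $(1-F_s)r=\eta^2/(h+v)$. At the point $a\geq a_0$ we have $v\le a+2\eta$. Also $2\varphi\Phi=2h\Phib\Phi\le h(1-\Phi^2)$. Evaluating all functions at $a$, we get
\[
(1-F_s)\,r\geq\frac{\varphi^2}{\Phi^2(h+a)+2\varphi\Phi}\geq\frac{\varphi^2}{h+a}.
\]
This proves \eqref{eq:last} and the lemma.
\end{proof}

\section{Comparison of centered maxima}

We now combine Theorem \ref{thm:tie} with the interpolation of Section 1.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that $\Sigma^X$ and $\Sigma^Y$ are positive definite and that $\psi'$ grows at most linearly. Only the pairs with $\sigma^X_{i,j}<\sigma^Y_{i,j}$ contribute to \eqref{eq:mean}--\eqref{eq:dvar}. The covariance matrix of $Z(\theta)$ is entrywise at most $\Sigma^Y$. By Condition \ref{cond}, Theorem \ref{thm:tie} applies to each of these pairs for every $\theta$. Taking $\chi(t)=\psi'(t-c_\theta)$ in \eqref{eq:icx}, we see that \eqref{eq:psi} is nonnegative. This gives \eqref{eq:main2}.

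By \eqref{eq:mean}, $c_\theta$ is nonincreasing. Then \eqref{eq:gap}, \eqref{eq:mean} and \eqref{eq:dvar} give
\[
\frac d{d\theta}\Var(M_\theta)\geq-\frac{1}{6000\,c_0}\,\frac{d}{d\theta}c_\theta,
\]
and \eqref{eq:main1} follows by integration.

For singular matrices, replace $X$ and $Y$ by $\sqrt{1-\varepsilon}\,X+\sqrt\varepsilon\,\bG$ and $\sqrt{1-\varepsilon}\,Y+\sqrt\varepsilon\,\bG$, where $\bG$ is independent of them. This preserves Assumption \ref{assump} and Condition \ref{cond}. The maxima converge in $L^2$ as $\varepsilon\to0$, so both inequalities pass to the limit. (If $\Sigma^X\ne\Sigma^Y$, then $EM_N(X)>0$ by \eqref{eq:three}. If $\Sigma^X=\Sigma^Y$, the quotient in \eqref{eq:main1} is read as $0$.)

For a general $\psi$, let $\psi_n$ agree with $\psi$ on $(-\infty,n]$, and continue $\psi_n'$ beyond $n$ along a supporting line of $\psi'$ at $n$. Then $\psi_n'$ is nondecreasing and convex, it grows at most linearly, and $\psi_n\uparrow\psi$. Monotone convergence gives \eqref{eq:main2}, with the value $+\infty$ allowed.

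Finally, suppose that $\sigma^X_{i,j}<\sigma^Y_{i,j}$ for some pair. By \eqref{eq:m} and the union bound,
\[
w_{i,j}\geq\int_\bbR q_{i,j}(t)\max\big(1-N\Phib(t),0\big)\,dt.
\]
For $\theta\in[1/2,1]$ and every $\varepsilon$, the correlation in $q_{i,j}$ lies in $[(\sigma^X_{i,j}+\sigma^Y_{i,j})/2,\,0]$, which is a compact subset of $(-1,0]$. So $w_{i,j}$ has a positive lower bound that does not depend on such $\theta$ or on $\varepsilon$. By \eqref{eq:mean}, $EM_N(X)>EM_N(Y)$, and the variances differ by \eqref{eq:main1}.
\end{proof}

For the counterexamples, let $\xi,\xi',\xi''$ and $G_1,G_2,\dots$ be independent standard Gaussians. By \eqref{eq:dvar}, the variance decreases in $\sigma_{i,j}$ wherever $E\tau_{i,j}>EM_N(Z)$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Let $N=3$, $\sigma_{1,2}=0$ and $\sigma_{1,3}=\sigma_{2,3}=\rho\in(0,1/\sqrt2)$. Given $Z_1=Z_3=t$, the variable $Z_2$ has mean $\rho t/(1+\rho)$, and its variance tends to $0$ as $\rho\uparrow1/\sqrt2$. Hence $m_{1,3}(t)\to1_{\{t>0\}}$ for $t\neq0$. By \eqref{eq:qm} and \eqref{eq:three},
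\[
E\tau_{1,3}=E\tau_{2,3}\to\sqrt{\frac{1+2^{-1/2}}{\pi}}>0.73,\qquad
EM_3(Z)\to\frac{1+2\sqrt{1-2^{-1/2}}}{2\sqrt\pi}<0.59 .
\]
Thus $\Var(M_3(Z))$ is strictly decreasing in $\rho$ near $1/\sqrt2$. For $N>3$, repeat one of the coordinates.

\smallskip
(b) Let $n'\to\infty$ and $n=\lceil (n')^{1-3\bar\rho/4}\rceil$. Take the coordinates $G_1,\dots,G_n$ together with $\sqrt\rho\,\xi+\sqrt{1-\rho}\,G_{n+k}$, $1\le k\le n'$. Let $X$ correspond to $\rho=\bar\rho/2$ and $Y$ to $\rho=\bar\rho$. Denote the maxima of the two blocks by $M'$ and $M''$. Recall that $EM_n(\bG)\sim\sqrt{2\log n}$ and $\Var(M_n(\bG))\to0$. Hence $\Var(M')\to0$, $\Var(M'')\to\rho$, and
\[
\frac{E(M''-M')}{\sqrt{2\log n'}}\to\sqrt{1-\rho}-\sqrt{1-3\bar\rho/4}.
\]
This limit is positive for $X$ and negative for $Y$. By Gaussian concentration, $M''-M'$ has sub-Gaussian tails about its mean, uniformly in $n'$. Therefore $M_N(X)-M''\to0$ in the first case and $M_N(Y)-M'\to0$ in the second, both in $L^2$.

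\smallskip
(c) First let $N=4$. Let $Z_1,Z_2$ have correlation $\rho\in(0,1)$ and be independent of $(Z_3,Z_4)=(\xi,-\xi)$. The distribution function of the maximum is $P(Z_1\le t,Z_2\le t)\,P(|\xi|\le t)$. So \eqref{eq:plackett} and \eqref{eq:dvar} remain valid, with $m_{1,2}(t)=P(|\xi|\le t)$. As $\rho\uparrow1$,
\[
E\tau_{1,2}\to\frac{\int_0^\infty t\varphi\,(2\Phi-1)\,dt}{\int_0^\infty\varphi\,(2\Phi-1)\,dt}=\frac2{\sqrt\pi}>1,\qquad
EM_4(Z)\to\frac{2+\sqrt2}{2\sqrt\pi}<1,
\]
where the second limit comes from \eqref{eq:three}. The variance is thus strictly decreasing in $\rho$ near $1$.

Next let $N=n+2$, $Z_1=\xi'$, $Z_2=\xi$ and $Z_{k+2}=(\xi+\sqrt3\,G_k)/2$ for $k\le n$. The covariance matrix is positive definite, and row $1$ vanishes off the diagonal. The density of $\tau_{1,2}$ is proportional to $e^{-t^2}\Phi(t/\sqrt3)^n$. Put $\ell=\sqrt{2\log n}$. For $t\le3\ell/2$ we have $\Phi(t/\sqrt3)^n\le\exp(-n^{1/4-o(1)})$. On the other hand, the integral of $e^{-t^2}\Phi(t/\sqrt3)^n$ over $[2\ell,2\ell+1]$ is at least $n^{-8-o(1)}$. Hence $E\tau_{1,2}\geq3\ell/2-o(1)$, whereas $EM_N(Z)\le\sqrt{2\log N}$. For large $n$, take $Y=Z$, and obtain $X$ by making $\sigma_{1,2}$ slightly negative.

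\smallskip
(d) Let $X=(\xi,-\xi,\xi',-\xi')$ and $Y=(\xi,-\xi,\xi',\xi'')$. Condition \ref{cond} holds. On $(0,\infty)$, the distribution functions of the maxima satisfy $(2\Phi-1)^2<(2\Phi-1)\Phi^2$, so $EM_4(X)>EM_4(Y)$. Each of the two maxima $M$ has essential infimum $0$. Therefore $|\lambda|^{-1}\log Ee^{\lambda(M-EM)}\to EM$ as $\lambda\to-\infty$, and \eqref{eq:main2} fails for all sufficiently negative $\lambda$.
\end{proof}

\section{Discussions}

Corollary \ref{cor} transfers every Chernoff bound for the upper deviations of the i.i.d.\ maximum to nonpositively correlated vectors, with no loss in the constants. For such a vector $X$ with unit variances, and for $x\ge0$,
\[
P\big(M_N(X)-EM_N(X)\geq x\big)\le\inf_{\lambda\geq0}e^{-\lambda x}\,Ee^{\lambda(M_N(\bG)-EM_N(\bG))}.
\]
Examples are fractional Gaussian noise with Hurst index at most $1/2$, and the Gaussian limit of the standardized cell counts of a multinomial sample. For a stationary moving average of order one, Theorem \ref{thm:main} shows that the variance of the maximum is strictly increasing in the lag-one correlation on $[-1/2,0]$, for every $N\geq3$.

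Nothing in \eqref{eq:main1} depends on the dimension. Suppose that two infinite centered Gaussian sequences with unit variances satisfy Condition \ref{cond} and have almost surely finite suprema. Their finite maxima then converge in $L^2$, so \eqref{eq:main1} also holds for the suprema.

The application proposed in \cite{Huang} is to directed polymers, whose energies are nonnegatively correlated. Theorem \ref{thm:sharp}(b) shows that an entrywise comparison of covariances cannot by itself compare the variances in the nonnegative setting, even up to a constant factor. Raising the correlations inside a block lowers the maximum of that block, and the overall maximum may then pass to a block that fluctuates less. A comparison for polymers must therefore use more of their structure.

\end{document}
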